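# Exchangeable Probability Assignment with Contexts: Minimax Regret, Signed Priors, and Fractional Context Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction under logarithmic loss with adaptively chosen contexts, and ask whether the minimax regret is within reach of an *exchangeable* forecaster, whose total loss does not depend on the order of the data. Bayes mixtures are exchangeable, but there are classes with logarithmic minimax regret on which every prior has linear regret. We show that negative prior weights remove this obstruction. For every class of non-sequential experts over a finite label set, if the minimax regret is eventually at most $p\log T$, then a mixture with a *signed prior* has regret at most $120p\log T+O(1)$. No parametrization, smoothness or structure on the contexts is assumed. The prior is built from the contextual Shtarkov sums of Liu, Attias and Roy (2024), applied to subclasses. For Littlestone dimension $d$ we obtain $d\log T+O(d\log(d+1))$, with the optimal leading constant. The theorem fails for sequential experts: we give a class of Bayesian models with minimax regret at most $\log(4T)$ on which every exchangeable forecaster has linear regret.

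## 1 Introduction

Sequential probability assignment without contexts has two classical solutions. Normalized Maximum Likelihood (NML) is exactly minimax [Sht87], and Bayes mixtures are asymptotically minimax for regular parametric models [XB00, TB24]. When the experts are i.i.d., both solutions are exchangeable. A data set then has a single code length, and a comparison of two models cannot be changed by shuffling the observations.

Liu, Attias and Roy [LAR24] extended the first solution to adaptively chosen contexts. They identified the minimax regret with a worst-case contextual Shtarkov sum and derived the optimal forecaster, contextual NML (cNML). Since cNML renormalizes in each round against the worst remaining context tree, nothing makes its total loss invariant to order.

The second solution does not extend. For indicators of lines in a plane, the minimax regret is at most $2\log T+O(1)$, yet no prior improves on a fair coin, even if it may use experts outside the class (Proposition 2.4). This suggests that adaptive contexts force a forecaster to depend on the order of the data. We therefore ask:

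> *When the experts are indifferent to the order of the data, can a near-minimax forecaster be indifferent to it too? If so, what replaces the prior?*

**Main contributions.**

1. For every class of non-sequential experts with logarithmic minimax regret, we construct an exchangeable forecaster that matches the coefficient of $\log T$ up to a universal factor (Theorem 3.1). It is a mixture of non-sequential experts with signed weights.
2. For classes of Littlestone dimension $d$, we obtain the optimal worst-case coefficient $d$ (Theorem 3.2).
3. We show that exchangeability of the experts is not enough. Against a class of Bayesian models it can raise the regret from logarithmic to linear (Theorem 3.3). We also express the exchangeable minimax regret exactly, as a Shtarkov sum over *fractional* context trees (Proposition 5.1).

**Related work.** Contextual minimax regret has been bounded through sequential covers [RS15, BFR20, WHGS22, JPR25]. The Bayesian algorithm of [WHGS22] mixes history-dependent experts, so it need not be exchangeable. Without contexts, Barron, Roos and Watanabe [BRW14] represented NML as a signed mixture, which is the closest precedent for our result. There the optimal forecaster is exchangeable to begin with, whereas here the existence of a good exchangeable forecaster is the problem. Hedayati and Bartlett [HB17] related exchangeability to the optimality of sequential NML. Ryabko [Rya16] showed that priors supported on the class can fail.

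The failure of all priors on lines follows from work on pure differential privacy [FX15, AMSY23]. For general Littlestone classes we know of no earlier sublinear bound for exchangeable forecasters. Our centers are related to the irreducible classes used in private learning [GGKM21, Gol21]. The proof of Theorem 3.2 uses Littlestone's optimal algorithm [Lit88] and a closure under local consistency, as in [CF20].

## 2 Preliminaries

**Notation.** The context space $\mathcal X$ is arbitrary, and the label space $\mathcal Y$ has $K<\infty$ elements. A *sample* is a sequence $s=(x_t,y_t)_{t\le T}$. Logarithms are natural, and $\operatorname{supp}\psi$ is the set where $\psi\ne0$.

**Experts and regret.** A sequential expert $f$ maps the past and the current context to a distribution on $\mathcal Y$. Its likelihood $P_f(s)$ is the product of the probabilities it gives to the labels in $s$. It is *non-sequential* if $P_f(s)=\prod_t f(x_t)(y_t)$. A forecaster is a sequential expert for a known horizon $T$, and we identify it with its likelihood $Q$. Its regret against a class $\mathcal F$ is
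$$\sup_s\ \log\frac{\sup_{f\in\mathcal F}P_f(s)}{Q(s)}.$$
The minimax regret $\mathcal R_T(\mathcal F)$ is the infimum over all forecasters.

**Definition 2.1 (Exchangeable forecaster).** A forecaster is *exchangeable* if $Q(s)$ is invariant under permutations of the $T$ pairs in $s$. We write $\mathcal R^{\rm ex}_T(\mathcal F)$ for the infimum of the regret over such forecasters.

A *signed prior* is a finite family of non-sequential experts $g_i$ with real weights $\nu_i$ summing to one, such that $Q=\sum_i\nu_iP_{g_i}$ is nonnegative on samples of length $T$. The $g_i$ need not belong to $\mathcal F$. The first part of the next lemma is a standard finite form of de Finetti's theorem; compare [KS06, AB11].

**Lemma 2.2.** *If $\mathcal X$ is finite, the exchangeable forecasters are exactly the mixtures with signed priors. In general, $\mathcal R_T^{\rm ex}(\mathcal F)$ is the supremum of its values on finite subsets of $\mathcal X$.*

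### 2.1 Prior work: contextual Shtarkov sums and ordinary priors

A context tree $\mathbf x$ chooses each context as a function of the preceding labels. Let
$$S_T(\mathcal F)=\sup_{\mathbf x}\sum_{\mathbf y\in\mathcal Y^T}\ \sup_{f\in\mathcal F}P_f\big((\mathbf x_t(\mathbf y),y_t)_{t\le T}\big).$$
We set $S_T(\emptyset)=0$, and $S_0(\mathcal F)=1$ for nonempty $\mathcal F$. This quantity is nondecreasing in $T$ and in $\mathcal F$.

**Proposition 2.3 ([LAR24]).** *For every class and horizon, $\mathcal R_T(\mathcal F)=\log S_T(\mathcal F)$.*

The next example is a consequence of [FX15, AMSY23]. Appendix A gives a short direct proof.

**Proposition 2.4 (Ordinary priors fail).** *Let $\mathcal F$ be the indicators of lines in the plane over the algebraic closure of $\mathbb F_2$. Its Littlestone dimension is $2$. Every mixture of non-sequential experts with a probability prior has regret at least $T\log2$.*

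## 3 Minimax regret via signed priors

**Theorem 3.1 (Main result: exchangeable forecasters).** *Let $\mathcal F$ be any class of non-sequential experts, and let $p>0$. If $\mathcal R_n(\mathcal F)\le p\log n$ for all $n\ge n_0$, then*
$$\mathcal R_T^{\rm ex}(\mathcal F)\le120\,p\log T+O(1),$$
*where the last term depends only on $p$, $K$ and $n_0$. In particular, every such class satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal F)}{\log T}\ \le\ \limsup_{T\to\infty}\frac{\mathcal R^{\rm ex}_T(\mathcal F)}{\log T}\ \le\ 120\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal F)}{\log T}.$$

The forecaster is defined in Section 4 and analyzed in Appendix B.

**Proof sketch.** Consider first the singleton indicators $e_x$. We cannot give each of them a fixed positive weight, because there are arbitrarily many. We can, however, use
$$P_0+\frac1{T+1}\sum_x(P_{e_x}-P_0),$$
where $0$ is the all-zero expert. Each difference vanishes unless $x$ occurs in the sample. At most $T$ differences survive, and the weight on $P_0$ pays for their negative parts.

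For a general class we arrange such cancellations in $O(p)$ levels. A function is a *center* of level $j$ if, on every small set of contexts, the experts near it have Shtarkov sum at least $T^{3j}$. Shtarkov sums are nearly additive over separated subclasses, so a region below the threshold for level $j+1$ contains few separated centers of level $j$.

Working downward, we evaluate the likelihood at a net of centers and subtract an interpolant that agrees with it exactly on all centers of that level. Exact agreement is needed because a small error could be repeated at arbitrarily many lower centers. The remainder splits into pieces of lower level. The weights grow fast enough that each level pays for the negative terms it creates.

### 3.1 The sharp constant for Littlestone classes

Deterministic experts allow a more economical construction, given in Appendix C.1.

**Theorem 3.2 (Main result: Littlestone classes).** *If $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ has Littlestone dimension $d\ge1$, then for every $T$,*
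$$\mathcal R_T^{\rm ex}(\mathcal F)\le d\log T+O(d\log(d+1)),$$
*with a universal implied constant.*

Indicators of sets of size at most $d$ have $\mathcal R_T\ge d\log(T/d)$ for $T\ge d$, so the leading constant cannot be improved. For lines, signed weights reduce the regret from $T\log2$ to $2\log T+O(1)$.

### 3.2 The inadequacy of signed priors for sequential experts

One might expect Theorem 3.1 to follow from a general symmetrization argument. The next result, proved in Appendix C.2, rules out any argument that uses only the exchangeability of the experts.

**Theorem 3.3.** *There is a countable class $\mathcal F$ with binary labels, each member of which is a mixture of non-sequential experts with a probability prior, such that for all $T\ge2$,*
$$\mathcal R_T(\mathcal F)\le\log(4T),\qquad \mathcal R_T^{\rm ex}(\mathcal F)\ge T\log\tfrac54-O(\log T).$$

Thus cNML competes with these Bayesian models at logarithmic cost, while no hyperprior over them does, signed or otherwise.

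## 4 The signed Shtarkov prior

By Lemma 2.2 we may assume that $\mathcal X$ is finite. Here and in Appendix B, $T$ is large. The threshold for $T$ and all implied constants depend only on $p,K,n_0$.

View $\mathcal F$ as a subset of $\Omega=[0,1]^{\mathcal X\times\mathcal Y}$. For $u\subseteq\mathcal X$, put
$$\|g\|_u=\max_{x\in u,\,y\in\mathcal Y}|g(x,y)|,\qquad B(g,u,r)=\{g'\in\Omega:\|g'-g\|_u\le r\},$$
with $\|g\|_\emptyset=0$. We omit $u$ when $u=\mathcal X$. Set
$$M=T^3,\qquad J=\lfloor5p\rfloor+1,\qquad q=\log^2M,\qquad b_j=10^{J-j}M^2,$$
$$\rho_j=q^{3j}/M,\qquad\delta_j=q\rho_j,\qquad r_j=q\delta_j.$$
Consecutive radii in $\rho_j,\delta_j,r_j,\rho_{j+1}$ have ratio $q$.

**Definition 4.1 (Heavy sets, centers and anchors).** A set $Z\subseteq\Omega$ is *$j$-heavy* if $S_{jM^5}(\mathcal F\cap Z)\ge M^j$, and *$j$-light* otherwise. For $0\le j<J$:

- The set $\mathcal C_j$ of *centers* consists of all $h\in\Omega$ for which $B(h,u,\delta_j/4)$ is $j$-heavy whenever $|u|\le2b_j$.
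- $N_j$ is a maximal subset of $\mathcal C_j$ with pairwise distances greater than $\delta_j$, listed in a fixed order.
- A pair $(g,u)$ is a *$j$-anchor* if $|u|\le b_j$ and $B(g,u,\rho_{j+1}/2)$ is $(j+1)$-light.
- A point $h\in N_j$ is *isolated* if $(h,u_h)$ is a $j$-anchor for some set $u_h$, which we fix.

Note that $\mathcal F\subseteq\mathcal C_0$. Also, $\Omega$ is $J$-light, because $(JM^5)^p<M^J$.

We next define tests that assign a center to a nearby net point. For each pair in $N_j$, fix a *witness*: a context at which their distance is attained. Let $h\in N_j$, and let $(h,u)$ be a $j$-anchor. Let $v_h$ consist of the witnesses between $h$ and the points of $N_j\cap B(h,20\delta_j)$. Let $u^+$ be $u$ together with the witnesses between $h$ and the points of $N_j\cap B(h,u,20\delta_j)$. Define
$$\pi_{h,u}(g)=\mathbf 1\{\|g-h\|_{u^+}\le3\delta_j\}\ \mathbf 1\{\|g-h\|_{v_h}\le\delta_j\}\ \prod_{h'}\mathbf 1\{\|g-h'\|_{v_{h'}}>\delta_j\}.$$
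The product runs over isolated $h'\in N_j\cap B(h,6\delta_j)$ that precede $h$. Finally, let $c_h$ be coordinatewise clipping onto $B(h,3\delta_j)$.

**Algorithm 1 (Signed Shtarkov mixture).**

1. For $0\le j<J$ and $\psi:\Omega\to\mathbb R$, define
$$\Pi_j\psi=\sum_{h\in N_j\text{ isolated}}\pi_{h,u_h}\cdot(\psi\circ c_h).$$
2. Starting from $\Lambda_{-1}=0$, define the linear functionals
$$\Lambda_j\psi=M^{6j+1}\sum_{h\in N_j}\psi(h)+\Lambda_{j-1}(\psi-\Pi_j\psi),\qquad\Lambda=\Lambda_{J-1}.$$
3. With $\eta=1/(KT)$, associate to $g\in\Omega$ the expert $\bar g(x)(y)\propto g(x,y)+\eta$. Put $\phi_s(g)=P_{\bar g}(s)$.
4. Predict with the conditional probabilities of $Q(s)=\Lambda\phi_s/\Lambda1$.

The functional $\Lambda$ is a finite linear combination of point evaluations and does not depend on $s$. Hence $Q$ is a signed mixture. What needs proof is its positivity and its regret.

**Theorem 4.2.** *Under the hypothesis of Theorem 3.1, for large $T$, Algorithm 1 is an exchangeable forecaster with regret at most $(90p+6)\log T+O(1)$.*

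## 5 A perspective through fractional context trees

A *fractional context tree* is a finitely supported function $c\ge0$ on samples of length $T$ such that $\sum_sc(s)P_g(s)=1$ for every non-sequential expert $g$. The indicator of the paths of a context tree is an example. Weights of this kind on subcubes underlie the partition bound of [JK10].

**Proposition 5.1.** *For every class $\mathcal F$,*
$$\mathcal R_T^{\rm ex}(\mathcal F)=\sup_c\ \log\sum_sc(s)\sup_{f\in\mathcal F}P_f(s),$$
*where $c$ ranges over fractional context trees.*

*Proof.* By Lemma 2.2, assume that $\mathcal X$ is finite. The same lemma shows that $\exp\mathcal R_T^{\rm ex}$ is the minimum of $\Lambda1$ over linear functionals on the span of the functions $g\mapsto P_g(s)$, subject to $\Lambda P_\cdot(s)\ge\sup_fP_f(s)$ for all $s$. This finite linear program is feasible and bounded, and the stated maximization is its dual. ∎

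Theorem 3.1 therefore says that, for non-sequential experts, polynomial growth of Shtarkov sums on trees implies polynomial growth on fractional trees, with a comparable exponent.

## 6 Discussions

For non-sequential experts with logarithmic regret, adaptive contexts are compatible with exchangeability, and only the positivity of the prior has to be given up.

Theorem 3.1 says nothing when the minimax regret is superlogarithmic. We do not know whether sublinear regret always implies sublinear exchangeable regret for non-sequential experts. We have not optimized the factor $120$, and we do not know whether it can be replaced by $1$. Our forecasters use the horizon and, like cNML, are not computationally efficient in general. The lower bound in Theorem 3.3 concerns exact exchangeability.

## A Proofs for Section 2

**Proof of Lemma 2.2.** Including the likelihoods of prefixes, an exchangeable forecaster is a symmetric function $Q\ge0$ on samples of length at most $T$ with
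$$Q(\emptyset)=1,\qquad\sum_yQ(s,(x,y))=Q(s)\quad\text{for all }x\text{ and }|s|<T.\tag{1}$$
A mixture with a signed prior has these properties.

Conversely, $Q$ defines a linear functional on polynomials of degree at most $T$ in the variables $g(x)(y)$, by sending the monomial $P_g(s)$ to $Q(s)$. Fix a label $y_0$. By (1), substituting $1-\sum_{y\ne y_0}g(x)(y)$ for $g(x)(y_0)$ preserves the value of the functional. It therefore vanishes on polynomials that vanish at all non-sequential experts. So it is a functional on a finite-dimensional space of functions of such experts, and hence a finite combination of point evaluations.

For general $\mathcal X$, consider symmetry, (1), and the inequalities $Q(s)\ge e^{-R}\sup_fP_f(s)$. Each is a closed condition involving finitely many contexts, and $Q$ takes values in $[0,1]$. Tychonoff's theorem gives the second claim. ∎

**Proof of Proposition 2.4.** Two points can be shattered, and two positive examples determine the line, so the Littlestone dimension is $2$.

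Draw independent uniform nonvertical lines $\ell_0,\ell_1$ over a subfield of size $w$. Independently for each $t$, draw a fair bit $y_t$ and a uniform point $x_t\in\ell_{y_t}$. The resulting sample is consistent with the indicator of $\ell_1$ with probability at least $1-T/w$.

Fix an expert $g:\mathcal X\to[0,1]$, and let $g(\ell)$ be its average on $\ell$. The points of a random line above distinct abscissae are pairwise independent, so $\operatorname{Var}g(\ell)\le1/(4w)$. Consequently,
$$\mathbb E P_g(s)=\mathbb E\Big(\frac{1+g(\ell_1)-g(\ell_0)}2\Big)^T\le2^{-T}+\frac T{\sqrt w}.$$
The same bound holds for a mixture $Q$ with a probability prior. Some realizable sample therefore has $Q(s)\le(2^{-T}+T/\sqrt w)/(1-T/w)$. Let $w\to\infty$. ∎

## B Proofs of Theorems 4.2 and 3.1

### B.1 Near additivity of contextual Shtarkov sums

**Lemma B.1.** *Let $|u|\le2b_0$, and let $Z_1,\dots,Z_k\subseteq Z$ be pairwise at distance at least $1/M$ in $\|\cdot\|_u$. Then for every $n\ge0$,*
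$$\sum_aS_n(\mathcal F\cap Z_a)\le2S_{n+M^5}(\mathcal F\cap Z).$$
*In particular, if every $Z_a$ is $j$-heavy and $Z$ is $i$-light with $i>j$, then $k<2M^{i-j}$.*

*Proof.* The case $u=\emptyset$ is trivial. Otherwise, use the first $M^5$ rounds to present each context of $u$ at least $\lfloor M^5/|u|\rfloor=\Omega(M^3)$ times. Let $\hat g$ be the empirical label frequencies. The events $E_a$ that $\hat g$ is at distance less than $1/(2M)$ from $Z_a$ on $u$ are disjoint. By Hoeffding's inequality and a union bound, $P_f(E_a)\ge1/2$ for every $f\in\mathcal F\cap Z_a$.

On $E_a$, continue with an optimal depth-$n$ tree for $\mathcal F\cap Z_a$. Since the experts are non-sequential, their likelihoods factor over the two stages. For each path $s''$ of the second stage,
$$\sum_{s'\in E_a}\ \sup_{f\in\mathcal F\cap Z_a}P_f(s')P_f(s'')\ \ge\ \tfrac12\sup_{f\in\mathcal F\cap Z_a}P_f(s'').$$
Summing over $s''$ and $a$ proves the inequality. The last claim follows by monotonicity in the horizon. ∎

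**Lemma B.2.** *If $(g,u)$ is a $j$-anchor, then $|N_j\cap B(g,u,6r_j)|<2M$.*

*Proof.* Suppose there are $2M$ such points. Add their pairwise witnesses to $u$, obtaining a set $u'$ of size at most $2b_j$. The sets $B(h,u',\delta_j/4)$ are $j$-heavy and at least $\delta_j/2$ apart on $u'$. They lie in $B(g,u,\rho_{j+1}/2)$, which contradicts Lemma B.1. ∎

### B.2 Exact interpolation

We use two kinds of functions on $\Omega$.

- A *$j$-term* depends on at most $b_j$ contexts. It is supported in some $B(g_0,u,5r_j)$ such that $|u|\le b_j$ and $B(g_0,u,\rho_{j+1})$ is $(j+1)$-light.
- A *$j$-residual* vanishes on $\mathcal C_j$ and is supported in $B(g_0,u_0,6r_j)$ for some $j$-anchor $(g_0,u_0)$. It depends only on a set $u\supseteq u_0$ of at most $4b_j$ contexts.

**Lemma B.3.** *Let $\psi$ be a $j$-term, and put*
$$H=\{h\in N_j:\psi\not\equiv0\text{ on }B(h,3\delta_j)\},\qquad\alpha=\sum_{h\in H}\ \sup_{B(h,3\delta_j)}|\psi|.$$
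*Then $|H|<2M$ and $|\Pi_j\psi|\le\alpha$. Moreover, $\psi-\Pi_j\psi$ is a sum of at most $4M$ $j$-residuals. One of them is uniformly within $\alpha$ of $\psi$, and the others are bounded by $\alpha$ in absolute value.*

*Proof.* Write $\delta=\delta_j$. Let $g\in\mathcal C_j$, and choose $h_0\in N_j$ with $\|g-h_0\|\le\delta$. Call an isolated $h$ a *candidate* for $g$ if $\|g-h\|\le10\delta$ and $\|g-h\|_{v_h}\le\delta$.

For a candidate, $\|h-h_0\|\le11\delta$, so this distance is attained on $v_h$ and is at most $2\delta$. Hence candidates are within $3\delta$ of $g$, and within $6\delta$ of each other. We claim that for every $j$-anchor $(h,u)$ with $h\in N_j$,
$$\pi_{h,u}(g)=1\iff h\text{ is the first candidate for }g.\tag{2}$$

Suppose $\pi_{h,u}(g)=1$. Then $\|h-h_0\|_{u^+}\le4\delta$, and the definition of $u^+$ gives $\|h-h_0\|\le4\delta$. Thus $h$ is a candidate, and the product in $\pi_{h,u}$ excludes earlier ones. Conversely, the first candidate passes the first two tests. Each $h'$ in the product is within $9\delta$ of $g$ and is not a candidate, so its factor is $1$. This proves (2).

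Now let $(g_0,u)$ be as in the definition of a term. All net points within $6\delta$ of $H$ lie in $B(g_0,u,6r_j)$, so there are fewer than $2M$ of them by Lemma B.2. For $h\in H$, the pair $(h,u)$ is a $j$-anchor, so $h$ is isolated. Only points of $H$ contribute to $\Pi_j\psi$, which gives $|\Pi_j\psi|\le\alpha$.

The function $\psi-\Pi_j\psi$ is the sum of
$$\chi_0=\psi-\sum_{h\in H}\pi_{h,u}\cdot(\psi\circ c_h)$$
and, for each $h\in H$, the two functions
$$\pi_{h,u}(1-\pi_{h,u_h})\cdot(\psi\circ c_h),\qquad-\pi_{h,u_h}(1-\pi_{h,u})\cdot(\psi\circ c_h).$$
The latter vanish on $\mathcal C_j$ by (2).

To check $\chi_0$, let $g\in\mathcal C_j$. If $g$ has a first candidate $h$, then $c_h(g)=g$. Either $h\in H$ and the two parts of $\chi_0(g)$ cancel, or $h\notin H$ and both are zero. If $g$ has no candidate, then $h_0$ is not isolated. So $h_0\notin H$, and both parts are again zero.

The support conditions hold with anchors $(g_0,u)$, $(h,u)$ and $(h,u_h)$, respectively. Each function involves only the contexts of $\psi$, the set $u$, at most one $u_h$, and at most $8M^2\le b_j$ witnesses. The bounds involving $\alpha$ are immediate. ∎

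### B.3 Splitting into lower levels

Put $\tau=M^{-7J}$. For $A\ge2$, call $\psi$ *$(A,\varepsilon)$-flat at level $j$* if $\|\psi\|_\infty\le\varepsilon/\tau$ and
$$|\psi(g)|\le A\psi(g')+\varepsilon\qquad\text{whenever }\|g-g'\|\le3\delta_j.$$
Flatness at one level implies flatness at all lower levels. Adding a function bounded by $\alpha$ preserves flatness, with $\varepsilon$ replaced by $\varepsilon+(A+1)\alpha$. Below, $A$ is always a constant, and implied constants may depend on it.

**Lemma B.4 (Soft splitting).** *Let $\chi$ depend only on $u$ and be $(A,\varepsilon)$-flat at level $l$. Let $r\ge q\delta_l$. Suppose that $E\subseteq\Omega$ is covered by $k<2M^J$ sets $B(g_a,u,3r)$. Then $\chi=\chi_0+\dots+\chi_k$, where:*

- *every piece depends only on $u$, is supported in $\operatorname{supp}\chi$, and is $(2A,2A\varepsilon)$-flat at level $l$;*
- *$\chi_0$ vanishes on $E$, and $\chi_a$ is supported in $B(g_a,u,5r)$ for $a\ge1$.*

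*Proof.* Let $Z_a=B(g_a,u,4r)$ for $a\ge1$, and let $Z_0$ be the complement of their union. Let $d_a(g)$ be the distance on $u$ from $g$ to $Z_a$, taken to be infinite if $Z_a$ is empty. Set
$$w_a=\tau^{\min(d_a/r,\,1)}-\tau,\qquad\theta_a=w_a\Big/\sum_bw_b,\qquad\chi_a=\theta_a\chi.$$
The denominator is at least $1-\tau$. The support claims follow from the definition.

Suppose $\|g-g'\|\le3\delta_l$, and put $\kappa=\tau^{-3/q}=1+o(1)$. Then $w_a(g)\le\kappa w_a(g')+(\kappa-1)\tau$, and likewise with $g,g'$ exchanged. Since $(k+1)\tau\le1$, the denominators at $g$ and $g'$ have ratio $1+o(1)$. Hence $\theta_a(g)\le2\theta_a(g')+\tau$.

If $\chi(g')\ge0$, this gives $|\chi_a(g)|\le2A\chi_a(g')+(A+1)\varepsilon$. Otherwise $-\varepsilon/A\le\chi(g')<0$, and $|\chi_a(g)|\le\varepsilon\le2A\chi_a(g')+3\varepsilon$. ∎

**Lemma B.5.** *Let $j\ge1$, and let $\chi$ be a $j$-residual that is $(A,\varepsilon)$-flat at level $j$. Then $\chi$ is a sum of the following functions:*

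- *for each $0\le l<j$, at most $4M^{j+2-l}$ $l$-terms, each $(O(1),O(\varepsilon))$-flat at level $l$, on each of which $\Lambda_{j-1}$ and $\Lambda_l$ agree;*
- *a function that vanishes on $\mathcal F$ and is annihilated by $\Lambda_{j-1}$.*

*Proof.* Let $(g_0,u_0)$ and $u$ be as in the definition of a residual. Put $Z=B(g_0,u_0,\rho_{j+1}/2)$, which is $(j+1)$-light. We will only enlarge $u$. Thus $B(g,u,r)\subseteq Z$ whenever $g\in\operatorname{supp}\chi$ and $r\le r_j$.

*Step 1: making heavy values nearly unique.* We add fewer than $4M^2$ contexts to $u$ so that the following holds.

> (∗) Let $g,g'\in\operatorname{supp}\chi$ satisfy $\|g-g'\|_u\le10\rho_j$, and let $x\in\mathcal X$. If $B(g,u\cup\{x\},\rho_j)$ and $B(g',u\cup\{x\},\rho_j)$ are both $j$-heavy, then $\|g-g'\|_{\{x\}}\le\delta_j/8$.

While (∗) fails, record a violating pair $g_t,g_t'$, its two heavy sets $G_t,G_t'$, and a coordinate $z_t=(x_t,y_t)$ with $g'_t(z_t)-g_t(z_t)>\delta_j/8$. Then add $x_t$ to $u$. For $t'<t$, the coordinate $z_{t'}$ stays within $11\rho_j$ of $g_t(z_{t'})$ throughout $G_t\cup G'_t$.

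We claim that any $k$ recorded pairs, with $1\le k\le4M^2$, include at least $\sqrt{k+1}$ sets that are pairwise $\rho_j$ apart on the recorded contexts. We induct on $k$, giving the earliest pair index $1$.

Between $g_1(z_1)$ and $g'_1(z_1)$, place $\lfloor q/184\rfloor$ adjacent open intervals of length $23\rho_j$. For each interval, let $k_-,k_0,k_+$ count the other pairs for which $g_t(z_1)$ lies to its left, inside it, and to its right. Some interval has $k_0\le\min(k_-,k_+)$. Otherwise each interval would at least double $k_-+1$ when crossed from the left, or $k_++1$ when crossed from the right. That allows only $2\log_2k=O(\log M)$ intervals.

For such an interval, apply the induction hypothesis to the pairs on its left, taking just $G_1$ if there are none. Do the same on its right, with $G'_1$. The two families are $\rho_j$ apart at $z_1$, and their total size is at least
$$\sqrt{k_-+1}+\sqrt{k_++1}\ \ge\ \sqrt{k_-+k_0+k_++2}=\sqrt{k+1}.$$
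This proves the claim. Lemma B.1 gives $\sqrt{k+1}<2M$, so the process stops before $4M^2$ steps.

*Step 2: removing level $j$.* Let $E$ be the set of $g\in\operatorname{supp}\chi$ for which $B(g,u,\rho_j)$ is $j$-heavy. Take a maximal subset $\{g_a\}$ of $E$ that is $3\rho_j$-separated on $u$. By Lemma B.1 it has fewer than $2M$ points. Apply Lemma B.4 at level $j-1$ with $r=\rho_j$, obtaining at most $2M$ pieces $\chi_a$.

For each piece we find a set $v$ of at most $2b_j$ contexts such that
$$B(g,u\cup v,\rho_j)\text{ is }j\text{-light for all }g\in\operatorname{supp}\chi_a.\tag{3}$$
For $a=0$, take $v=\emptyset$. For $a\ge1$, define $h\in\Omega$ to equal $g_a$ on $u$. At $x\notin u$, let $h$ equal some $g\in\operatorname{supp}\chi_a$ for which $B(g,u\cup\{x\},\rho_j)$ is $j$-heavy, and choose it arbitrarily if there is none.

Since $\chi(h)=\chi(g_a)\ne0$, we have $h\notin\mathcal C_j$. So $B(h,v,\delta_j/4)$ is $j$-light for some $|v|\le2b_j$. If (3) failed at $g$, then (∗) would give $\|g-h\|_v\le\delta_j/8$. The heavy set $B(g,u\cup v,\rho_j)$ would then lie in $B(h,v,\delta_j/4)$, a contradiction.

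*Step 3: the lower levels.* Fix a piece and replace $u$ by $u\cup v$, so that $|u|\le7b_j\le b_{j-1}$. Take this piece as the current remainder, and do the following for $l=j-1,\dots,0$.

Let $E$ consist of the points $g$ in the support of the remainder for which $B(g,u,r_l)$ is $l$-heavy. By Lemma B.1, a maximal subset $\{g_a\}$ of $E$ that is $3r_l$-separated on $u$ has fewer than $2M^{j+1-l}$ points. Apply Lemma B.4 at level $l$ with $r=r_l$, and keep the zeroth piece as the new remainder.

The other pieces are $l$-terms. Indeed, $B(g_a,u,\rho_{l+1})$ is $(l+1)$-light: this is (3) when $l=j-1$, and otherwise it follows from the previous split. Each term has undergone at most $J$ splits, so it is $(O(1),O(\varepsilon))$-flat.

Finally, let $i<j$, $h\in N_i$ and $g\in B(h,3\delta_i)$. Then $B(g,u,r_i)$ contains the $i$-heavy set $B(h,u,\delta_i/4)$. Hence the remainder left by the split at level $i$ vanishes on every such ball, as do all later pieces. On these functions $\Lambda_i=\Lambda_{i-1}$, which proves the claims about $\Lambda_{j-1}$. The last remainder vanishes on $\mathcal F$, because $B(f,u,r_0)$ is $0$-heavy for $f\in\mathcal F$. ∎

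### B.4 Putting the pieces together

**Lemma B.6 (Positivity).** *If $\psi$ is a $j$-term that is $(A,\varepsilon)$-flat at level $j$, then for every $f\in\mathcal F$,*
$$\Lambda_j\psi\ge\psi(f)-O(M^{6j+2})\,\varepsilon.$$

*Proof.* We induct on $j$. Take $H$ and $\alpha$ from Lemma B.3, and put $\psi'=\psi-\Pi_j\psi$. Then
$$\Lambda_j\psi-\psi(f)=M^{6j+1}\sum_{h\in H}\psi(h)-\Pi_j\psi(f)+\big[\Lambda_{j-1}\psi'-\psi'(f)\big].$$
Flatness gives $\sum_{h\in H}\psi(h)\ge(\alpha-2M\varepsilon)/A$. Also $\Pi_j\psi(f)\le\alpha$.

If $j=0$, the bracket is zero, because $\psi'$ vanishes on $\mathcal C_0\supseteq\mathcal F$. Otherwise $\psi'$ is a sum of at most $4M$ residuals, each $(A,O(\varepsilon+\alpha))$-flat. By Lemma B.5 and the induction hypothesis, the bracket is at least
$$-\sum_{l<j}4M\cdot4M^{j+2-l}\cdot O(M^{6l+2})(\varepsilon+\alpha)=-O(M^{6j})(\varepsilon+\alpha).$$
In both cases the total coefficient of $\alpha$ is $M^{6j+1}/A-O(M^{6j})$, which is positive for large $T$. Dropping this term proves the lemma. ∎

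**Proof of Theorem 4.2.** Fix a sample $s$ with set of contexts $u$, and let $L=\sup_{f\in\mathcal F}\phi_s(f)>0$. For $f\in\mathcal F$ we have $\bar f=(f+\eta)/(1+1/T)$, so $\phi_s(f)\ge P_f(s)/e$. If $\|g-g'\|_u\le\rho_J$, then
$$\phi_s(g)\le(1+\rho_J/\eta)^{2T}\phi_s(g')\le2\phi_s(g'),\tag{4}$$
because $\rho_J=T^{-3+o(1)}$.

By its recursive definition, $\Lambda$ evaluates functions only at points within $3\delta_j$ of $N_j$, for some $j$. Heavy sets meet $\mathcal F$, so each such point is within $4\delta_j\le\rho_J$ of $\mathcal F$ on $u$. By (4), $\Lambda\phi_s=\Lambda\psi$ for $\psi=\min(\phi_s,2L)$.

Since $\Omega=B(g,\emptyset,r)$ is $J$-light, $\psi$ is a $(J-1)$-term. It is $(2,2L\tau)$-flat by (4). Lemma B.6 gives
$$\Lambda\phi_s\ge L-O(M^{6J-4})\tau L\ge L/2.$$
Summing over labels shows that $\Lambda1>0$. Thus $Q$ is positive, and it is an exchangeable forecaster by Lemma 2.2.

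The constant $-1$ is a $(2,3)$-flat $(J-1)$-term, so Lemma B.6 also gives $\Lambda1=O(M^{6J-4})$. The regret is therefore at most
$$\log(2e\,\Lambda1)\le3(6J-4)\log T+O(1)\le(90p+6)\log T+O(1).\qquad∎$$

**Proof of Theorem 3.1.** Restricting the contexts does not increase $S_n$. By Lemma 2.2 it suffices to treat finite $\mathcal X$, with bounds independent of $\mathcal X$. The uniform forecaster handles bounded $T$. If $p\ge1/5$, then $90p+6\le120p$, and Theorem 4.2 applies.

Suppose $p<1/5$. Any $k\le M$ experts that are pairwise $1/M$ apart are separated on at most $M^2$ contexts. Lemma B.1 with $n=0$ gives $k\le2M^{5p}<M$. Hence a maximal $1/M$-separated subset of $\mathcal F$ has at most $2M^{5p}$ elements. By (4), the uniform mixture of the corresponding experts $\bar f$ has regret at most $15p\log T+O(1)$. ∎

## C Remaining proofs for Section 3

### C.1 Proof of Theorem 3.2

Assume that $\mathcal X$ is finite. For a partial labeling $U$, let $[U]\subseteq\{0,1\}^{\mathcal X}$ be the cylinder of its extensions. Let $\ell(U)$ be the Littlestone dimension of $\mathcal F\cap[U]$, equal to $-1$ if this set is empty. Put
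$$k=\lceil2+\log T\rceil,\qquad m=k(d+1),\qquad n=T+3(d+1)m,\qquad W=(4n)^{k/(k-1)},$$
and define $V(U)=\ell(U)+|U|/k$.

If $\ell(U)\ge0$, at most one label at each context preserves $\ell(U)$. Let $g_U\in[U]$ choose that label whenever it exists. Adding a *mistake* $(x,1-g_U(x))$ to $U$ lowers $V$ by at least $1-1/k\ge1/2$. It therefore divides $W^V$ by at least $4n$.

**The prior.** Let $\hat{\mathcal F}\supseteq\mathcal F$ consist of the functions all of whose restrictions to at most $m$ contexts are realized in $\mathcal F$. For $h\in\hat{\mathcal F}$, choose $U_h\subseteq h$ minimizing $V$, so that $V(U_h)\le d$. An unrealizable restriction of $h$ has more than $m$ points, and hence has $V>d$. Thus $\ell(U_h)\ge0$ and $|U_h|\le m$.

Minimality forces $g_{U_h}=h$. Every other $g\in\hat{\mathcal F}\cap[U_h]$ therefore has $V(U_g)<V(U_h)$. It follows that the equations
$$\nu[U_h]=W^{V(U_h)},\qquad h\in\hat{\mathcal F},$$
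are triangular and determine a signed measure $\nu$ on $\hat{\mathcal F}$.

**Splitting a cylinder.** Let $U\subseteq C$ be partial labelings with $\ell(U)\ge0$, and put $g=g_U$. There are two cases.

- If $g\notin\hat{\mathcal F}\cap[C]$, there is a set of at most $m$ contexts on which no member of $\hat{\mathcal F}\cap[C]$ equals $g$. Split $\hat{\mathcal F}\cap[C]$ according to the first disagreement.
- If $g\in\hat{\mathcal F}\cap[C]$, retain $[C\cup U_g]$. Split $[C]\setminus[U_g]$ according to the first disagreement with $U_g$.

In either case there are at most $m$ cylinders that are not retained. Each fixes at most $|C|+m$ contexts and extends $U$ by a mistake.

**An upper bound.** We claim that
$$|\nu[C]|\le2W^{V(U)}\quad\text{if }U\subseteq C,\ \ V(U)\le d,\ \ |C|\le n-m(2V(U)+2).\tag{5}$$
We induct on $\lfloor 2V(U)\rfloor$. If $\ell(U)=-1$, then $|U|\le m$, so $[C]$ misses $\hat{\mathcal F}$. Otherwise split $[C]$ as above. In the second case, also write
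$$\nu[C\cup U_g]=\nu[U_g]-\nu([U_g]\setminus[C]).$$
Here $V(U_g)\le V(U)$, and the last set splits into at most $|C|$ cylinders that extend $U_g$ by a mistake.

Altogether there are at most $|C|+m\le n$ cylinders containing a mistake. Each satisfies the hypothesis of (5) with $V$ smaller by at least $1-1/k$. Hence $|\nu[C]|\le W^{V(U)}+n\cdot2W^{V(U)}/(4n)$, which proves (5).

**Positivity.** Let $|C|\le T$. Start from $U=\emptyset$ and split repeatedly, adding the mistake to $U$ in each cylinder that is not retained. After at most $d+1$ steps, $U$ is unrealizable and its cylinder misses $\hat{\mathcal F}$. Thus $\hat{\mathcal F}\cap[C]$ is partitioned by retained cylinders $[C']$, each with $U_g\subseteq C'\subseteq g$ for some $g\in\hat{\mathcal F}$ and $|C'|\le T+(d+1)m$.

Split $[U_g]\setminus[C']$ by the first disagreement and apply (5). This gives
$$\nu[C']\ge W^{V(U_g)}\Big(1-\frac{2n}{4n}\Big)\ge\frac12.$$
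Therefore $\nu[C]\ge0$ always, and $\nu[C]\ge1/2$ when $C$ is realizable.

By (5), the total mass of $\nu$ is at most $2W^d$. After normalization, $\nu$ is a signed prior with regret at most $\log(4W^d)$. Since $n\le10(d+1)^2T$ and $k-1\ge1+\log T$, this is $d\log T+O(d\log(d+1))$. ∎

### C.2 Proof of Theorem 3.3

The proof combines the polynomial behind Rao's bound [Rao47] with Fourier cancellation over a random hypergraph, as used in refuting random constraint satisfaction problems [AOW15]. Labels are $\pm1$, and $\chi_I(z)=\prod_{i\in I}z_i$. Fix $r\ge1$ and let $k=5r$.

**A code and a polynomial.** Draw a multiset $C$ of $m=4k2^{2r+3}$ independent uniform points of $\{\pm1\}^k$. A fixed pattern on $2r+3$ coordinates occurs at least twice its expected number of times with probability at most $e^{-4k/3}<3^{-k}$. There are at most $3^k$ patterns. So we can fix $C$ such that all its marginals on at most $2r+3$ coordinates are at most twice uniform.

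Let $D=\sum_{i\le r}\binom ki$, and put
$$\varphi(z)=\frac1{mD}\sum_{c\in C}\Big(\sum_{|I|\le r}\chi_I(c)\chi_I(z)\Big)^2.$$
This polynomial is nonnegative and has mean $1$, so its Fourier coefficients lie in $[-1,1]$. Its degree is at most $2r$. Since $\binom kr\ge5^k/((k+1)4^{4r})$, on $C$ we have
$$\varphi\ge\frac Dm\ge\frac{(5/4)^k}{32k(k+1)}.\tag{6}$$

**A hypergraph.** Let $w=2^{2k^2}$, $\mathcal X_k=[k]\times[w]$ and $N=w^{2r+1}$. Draw $N$ independent edges $e$. Each consists of one uniform context from each of the $k$ rows and carries uniform signs $\sigma^e\in\{\pm1\}^k$. For a set $u$ of contexts in distinct rows $I(u)$, put
$$\beta(u)=\frac1N\sum_{e\supseteq u}\chi_{I(u)}(\sigma^e).$$
With positive probability, both of the following hold.

- (a) $\sum_{1\le|u|\le2r}|\beta(u)|\le1$.
- (b) Every set of $n\le2^k$ contexts meets at most $n$ edges in $2r+3$ or more points.

For (a), we have $\mathbb E|\beta(u)|\le(Nw^{|u|})^{-1/2}$. The sum thus has expectation at most $2^kw^{-1/2}<1/4$.

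If (b) fails, then among some $t=n+1\le2^{k+1}$ edges, at least $t(2r+2)$ entries repeat an earlier entry in their row. For a given $t$, this has probability at most
$$N^t\,2^{kt}\,(t/w)^{t(2r+2)}=(2^kt^{2r+2}/w)^t\le4^{-t}.$$
The failure probabilities sum to less than one. Fix edges satisfying (a) and (b).

**The class.** Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_k$. There is one expert for each edge $e$, for each $k$. Its prior draws a labeling $z\in\{\pm1\}^{\mathcal X}$ that is uniform on $\sigma^eC$ at the contexts of $e$, and independent and uniform elsewhere. It models the labels as $y_t=z(x_t)$. Denote its likelihood by $P_e$. Let $P_*$ be the corresponding likelihood for a completely uniform labeling.

**Minimax regret.** Fix a context tree of depth $T$. If $2^k\le T$, then $P_e\le TP_*$.

For every other edge, let $E_e$ be the event that the path visits at least $2r+3$ distinct contexts of $e$. Outside $E_e$ we have $P_e\le2P_*$. Stopping at the first visit to the $(2r+3)$-th such context shows that $P_e(E_e)\le2P_*(E_e)$. By (b), each path lies in at most $T$ of these events.

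The Shtarkov sum is therefore at most
$$\max(2,T)+\sum_eP_e(E_e)\le\max(2,T)+2T\le4T.$$
Proposition 2.3 gives $\mathcal R_T(\mathcal F)\le\log(4T)$.

**Exchangeable regret.** We may assume $T\ge5$. Let $k=5\lfloor T/5\rfloor$, and let $Q$ be exchangeable. Write $Q_e$ for the law of the first $k$ labels when the contexts are those of $e$.

By symmetry and (1), the expected product of the labels on $u\subseteq e$ is a number $\mu(u)\in[-1,1]$ that does not depend on $e$. Hence (a) gives
$$\frac1N\sum_e\mathbb E_{y\sim Q_e}\varphi(\sigma^ey)=1+\sum_{1\le|u|\le2r}\hat\varphi(I(u))\,\beta(u)\,\mu(u)\le2.$$
By (6), some edge has $Q_e(\sigma^eC)\le2m/D$, whereas $P_e(\sigma^eC)=1$. Present this edge, followed by any $T-k$ contexts. Some label sequence then has
$$\log\frac{P_e(s)}{Q(s)}\ge\log\frac D{2m}\ge T\log\tfrac54-O(\log T).\qquad∎$$
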